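# Two Scalarizations Suffice: Exact Solutions of Generalized Vector Variational Inequalities under Pairwise Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Generalized Vector Variational Inequality Problem (GVVIP) on a bounded closed convex subset of a reflexive Banach space, for bounded upper semicontinuous mappings with compact convex values. The scalarization method needs one functional of the dual cone that makes the mapping monotone on every pair of points. We prove that a strong solution exists when there are two such functionals and each pair is strongly monotone, with a uniform constant, for at least one of them. No scalarization need be monotone. For $m\ge2$ criteria and a fixed cone, it is enough that every $m-1$ pairs share a scalarization of this kind. For two criteria, strong monotonicity in the weak order is enough, also for continuously moving cones that contain a common ball. Examples show that the quadratic modulus cannot be replaced by one of smaller order, and that $m-1$ cannot be replaced by a number independent of $m$.

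**Keywords**—Generalized vector variational inequality, Scalarization, Strong solution, Moving cone, Separate continuity.

## 1. INTRODUCTION

Vector variational inequalities go back to Giannessi [1]. In infinite-dimensional spaces, existence theorems under cone monotonicity, pseudomonotonicity or quasimonotonicity were obtained by Chen [2], Konnov and Yao [3], and Daniilidis and Hadjisavvas [4]. Ding [5] treated moving cones $C(x)$ by scalarization. His theorems assume one nonzero functional that is nonnegative on all the cones and turns the vector problem into a monotone, or weakly monotone, scalar problem.

The problem itself is posed in a much weaker order. It asks only that, in each direction, *some* criterion should not decrease. The matching monotonicity condition is that, on each pair of points, *some* scalarization should be monotone. For two quadratic forms, Yuan's lemma [6] reduces such a condition to a single scalarization. For nonlinear mappings this reduction is false (Example 3.1).

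In this paper, we prove exact solvability when the scalarization changes from pair to pair. We work on a bounded closed convex subset of a reflexive space, with a bounded upper semicontinuous mapping that has compact convex values. Theorem 3.1 gives a strong solution if each pair is strongly monotone for one of two scalarizations. Theorem 3.2 treats any finite number of criteria with a fixed cone. Theorem 3.3 treats two criteria with moving cones that need not lie in a common half-space. Strong monotonicity is essential here (Example 3.2).

We also obtain a fixed point theorem for contractive pairs, that is, two continuous maps such that each pair of points is contracted by one of them, with a uniform factor. Austin [7] and Milićević [8] showed that, in metric spaces, no composition of the two maps need have a fixed point. We show that, on a bounded closed convex subset of a Hilbert space, some convex combination of them has one.

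The difficulty is that Galerkin solutions converge only weakly, and the duality pairing is only separately continuous in the weak topologies. Our main tool, Lemma 3.1, is an intermediate value theorem for the diagonal of a separately continuous function on an arbitrary continuum.

## 2. PRELIMINARIES

Throughout, $E$ is a real reflexive Banach space, $X\subset E$ is nonempty, bounded, closed and convex, and $F$ is a real Hausdorff topological vector space. We write $2^Y$ for the family of nonempty subsets of $Y$. The space $L(E,F)$ carries the topology of pointwise convergence, and $\langle u,y\rangle$ is the value of $u$ at $y$. For $x\in X$, let $C(x)\ne F$ be a closed convex cone with nonempty interior, and let $C(x)^*\subset F^*$ be its dual cone.

Given $T:X\to2^{L(E,F)}$, the (GVVIP) is to find $\hat x\in X$ such that
$$\forall y\in X,\quad\exists\hat u\in T(\hat x):\ \langle\hat u,y-\hat x\rangle\notin-\operatorname{int}C(\hat x).\tag{1}$$
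The solution is *strong* if $\hat u$ can be chosen independently of $y$. A nonzero $h\in C(\hat x)^*$ is negative on $-\operatorname{int}C(\hat x)$. Hence $\hat x$ is a strong solution whenever such an $h$ and some $\hat u\in T(\hat x)$ satisfy
$$h(\langle\hat u,y-\hat x\rangle)\ge0,\qquad\forall y\in X.\tag{2}$$

**Special Cases.**

(I) Let $F=\mathbb R^m$, $C(x)=\mathbb R^m_+$ and $T=(T_1,\dots,T_m)$ with $T_i:X\to E^*$. By separation, $\hat x$ solves (1) if and only if it solves the scalar variational inequality for some convex combination of the $T_i$.

(II) In (I), let $E$ be a Hilbert space and $T_i=I-S_i$ with $S_i:X\to X$. Then the solutions are exactly the fixed points of convex combinations of the $S_i$.

We need the following definitions and lemmas.

**DEFINITION 2.1.** The mapping $T$ is *admissible* if it is upper semicontinuous for the norm topology of $X$, its values are compact and convex, and $T(X)$ is pointwise bounded.

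**DEFINITION 2.2.** A *pair* of $T$ is a quadruple $(x,u;y,v)$ with $u\in T(x)$ and $v\in T(y)$. A functional $h\in F^*$ is *$\mu$-monotone on this pair* if
$$h(\langle v-u,y-x\rangle)\ge\mu\|y-x\|^2.$$

A *continuum* is a nonempty compact connected Hausdorff space.

**LEMMA 2.1.** (See [9,10].) Let $K$ be a compact Hausdorff space.

1. Each component of $K$ has a base of clopen neighborhoods. If no component meets both of two closed sets, some clopen set contains one of them and misses the other.
2. If $K$ is connected and $U\subset K$ is open and nonempty, each component of $K\setminus U$ meets $\overline U$.
3. The subcontinua of $K$ form a compact space in the Vietoris topology. A decreasing chain of them converges to its intersection.

**LEMMA 2.2.** (See [11].) Let $S,Z$ be nonempty compact Hausdorff spaces and $\Psi:S\times Z\to\mathbb C$ be separately continuous. There is $p_1\in S$ such that $\sup_q|\Psi(p,q)-\Psi(p_1,q)|\to0$ as $p\to p_1$.

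**LEMMA 2.3.** (See [12].) Let $\Sigma$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every mapping $\Sigma\to2^\Sigma$ with closed graph and convex values has a fixed point.

Let $B$ be a nonempty closed subset of a continuum $K$. A *piece* of $K\setminus B$ is the union of all continua in $K\setminus B$ through a given point. The pieces partition $K\setminus B$. The closure of each piece $Q$ meets $B$. Otherwise, an open $U\supset B$ with $\overline U\cap\overline Q=\emptyset$ would contradict Lemma 2.1(2).

An *argument* of a nowhere zero complex function $\phi$ is a real function $V$ with $\phi=|\phi|e^{iV}$. The principal argument is written $\operatorname{Arg}$. Two continuous arguments differ by a locally constant function. If $\phi$ is continuous on $K$, a continuous argument on a closed subset extends to a neighborhood: take a continuous real extension $v_0$ and add $\operatorname{Arg}(\phi e^{-iv_0})$.

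In the next two lemmas, $K$ is a continuum, $\phi:K\to\mathbb C\setminus\{0\}$ is continuous, and $V$ is an argument of $\phi$. Continuity on a subset always means continuity of the restriction.

**LEMMA 2.4.** Let $U\subset K$ be open and nonempty. If $V$ is continuous on $\overline U$ and on each component of $K\setminus U$, then $V$ is continuous.

**PROOF.** Let $D$ be a component of $K\setminus U$. Extend $V|_D$ to a continuous argument $v$ on an open set $N\supset D$. The set $\{q\in N\cap\overline U:V(q)\ne v(q)\}$ is closed in $N$ and misses $D$, so we may delete it from $N$.

Choose $W$ clopen in $K\setminus U$ with $D\subset W\subset N$. Each component of $W$ meets $\overline U$, so $V=v$ on $W$. Hence $V=v$ on $N\cap(W\cup U)$, which is a neighborhood of $D$. ∎

**LEMMA 2.5.** Let $B\subset K$ be closed and nonempty. Suppose that

1. $V$ is continuous on $B$ and on each continuum in $K\setminus B$;
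2. for each piece $Q$ and each $\bar q\in\overline Q\cap B$, we have $V(q)\to V(\bar q)$ as $q\to\bar q$ in $Q$;
3. each subcontinuum of $K$ has a nonempty relatively open subset on whose closure $V$ is continuous.

Then $V$ is continuous.

**PROOF.** Call a subcontinuum *good* if $V$ is continuous on it. Let $S$ be good. Extend $V|_S$ to a continuous argument $v$ on an open set $N$, and shrink $N$ so that $V=v$ on $N\cap B$.

Every continuum $S'\subset N$ is good. This is clear if $S'$ misses $B$. Otherwise, $V-v$ is constant on each piece of $S'\setminus B$, and the constant is zero by Condition 2.

Consequently, the intersection of a chain of continua that are not good is not good. If $K$ is not good, Zorn's lemma gives a minimal subcontinuum that is not good. Condition 3 and Lemma 2.4 show that it is good, a contradiction. ∎

## 3. EXISTENCE OF SOLUTIONS TO THE (GVVIP)

The main theorems rest on the following result.

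**LEMMA 3.1.** Let $Z$ be a continuum, $t:Z\to\mathbb R$ be continuous, and $\sigma:Z\times Z\to\mathbb R$ be symmetric and separately continuous. Suppose that

1. $\sigma(p,q)\ne0$ whenever $t(p)=t(q)$;
2. there is no infinite sequence $(p_n)$ such that $t(p_n)$ is strictly monotone and $\sigma(p_n,p_{n+1})=0$ for all $n$.

Then $\sigma(p,p)$ has the same sign for all $p\in Z$.

**PROOF.** Put
$$\Psi(p,q)=t(q)-t(p)+i\sigma(p,q).$$
Then $\Psi$ has no zero and $\Psi(q,p)=-\overline{\Psi(p,q)}$. We call $\Psi(p,\cdot)$ a *row* and $\Psi(\cdot,q)$ a *column*. We shall construct a separately continuous argument of $\Psi$.

Call a closed set $B\subset Z$ a *cell* if
$$\left|\operatorname{Arg}\frac{\Psi(p',q)}{\Psi(p,q)}\right|<\frac\pi4,\qquad\forall p,p'\in B,\ q\in Z.$$
The same bound then holds for columns. Each row is bounded away from zero. By Lemma 2.2, every nonempty closed set therefore has a nonempty relatively open subset whose closure is a cell.

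For nonempty closed sets $K,K'\subset Z$, call $(K,K')$ *regular* if
$$\frac{\Psi(p,q)}{|\Psi(p,q)|}=u(p)v(q)e^{i\theta(p,q)}\qquad\text{on }K\times K',$$
where $u,v$ are continuous and unimodular and $\theta$ is real and separately continuous. Regularity passes to closed subsets and is symmetric in $K,K'$. It holds if one of the sets is a cell. The definition gives two properties of a regular $(K,K')$.

- **(R1)** If one row and one column of $\Psi|_{K\times K'}$ have continuous arguments, then $\Psi$ has a separately continuous argument on $K\times K'$.
- **(R2)** Let $K$ be connected. If one column of $\Psi|_{K\times K'}$ has a continuous argument, then all columns do. Moreover, the increment of this argument between two fixed points of $K$ is continuous in $q\in K'$.

*Step 1. Let $K,K'$ be continua and $U\subset K'$ be nonempty and relatively open. If $(K,\overline U)$ is regular, and $(K,D)$ is regular for each component $D$ of $K'\setminus U$, then $(K,K')$ is regular.*

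Fix $p_0\in K$ and $q_0\in U$, and consider
$$\frac{\Psi(p,q)\Psi(p_0,q_0)}{\Psi(p,q_0)\Psi(p_0,q)}.$$
On $K\times\overline U$, this ratio has a separately continuous argument that vanishes for $p=p_0$. The same is true on each $K\times D$, by passing from $q_0$ to $q$ through a point of $D\cap\overline U$. These arguments agree on overlaps, since $K$ is connected. The resulting function is continuous in $p$, and it is continuous in $q$ by Lemma 2.4.

In Steps 2–6, we assume that $(Z,Z)$ is irregular and derive a contradiction.

*Step 2. Reduction to two cells.*

By Zorn's lemma, there is a maximal open set $O$ such that $(K,Z)$ is regular for all continua $K\subset O$. Then $O\ne Z$. Choose a nonempty relatively open $U\subset Z\setminus O$ whose closure is a cell. The open set $O\cup U$ contains a continuum $K_0$ for which $(K_0,Z)$ is irregular, and $B=K_0\setminus O$ is a cell.

Repeat this in the second variable, with $K_0$ fixed. We get a continuum $K_0'$ and a cell $B'\subset K_0'$ such that $(K_0,K_0')$ is irregular. By a *couple* we now mean $(K,K')$, where $K\subset K_0$ and $K'\subset K_0'$ are continua. By construction,
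$$\text{a couple is regular if }K\cap B=\emptyset\text{ or }K'\cap B'=\emptyset.\tag{3}$$

*Step 3. A minimal limit of irregular couples.*

By Lemma 2.1(3) and Zorn's lemma, the closure of the set of irregular couples has an element $(L,L')$ that is minimal under inclusion. By (3), $L$ meets $B$ and $L'$ meets $B'$. Minimality has the following consequence.

- **(M)** If an open set $U\subset Z$ meets $L'$, there are open sets $N\supset L$ and $N'\supset L'$ such that every couple with $K\subset N$ and $K'\subset N'\setminus U$ is regular. The analogous statement holds for $L$.

Indeed, otherwise a net of irregular couples would have a cluster point contained in $(L,L'\setminus U)$.

The couple $(L,L')$ is itself regular. To see this, apply Step 1 to a relatively open subset of $L'$ whose closure is a cell. The couples $(L,D)$ that occur are regular by minimality.

Next, $t(L)=t(L')$. Suppose, for instance, that $\max t(L)<c<\max t(L')$. Apply (M) to $U=\{t>c\}$, and shrink $N$ so that $t<c$ on $N$. Take an irregular couple with $K\subset N$ and $K'\subset N'$. Then $K'$ meets $U$, and $\operatorname{Re}\Psi>0$ on $K\times\overline{U\cap K'}$. By (M) and Step 1 the couple is regular, which is absurd. The other three cases are the same. Write $t(L)=t(L')=[a,b]$.

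*Step 4. Arguments on the rows and columns of the two cells.*

In $L\times L'$, call a row or column *top* or *bottom* if its index has $t=b$ or $t=a$, respectively. We have $\operatorname{Re}\Psi\le0$ on top rows and bottom columns, and $\operatorname{Re}\Psi\ge0$ on bottom rows and top columns. By (R1), $\Psi$ has a separately continuous argument $\theta$ on $L\times L'$.

Every row crosses every column. Hence we can normalize $\theta$ to lie in $[\pi/2,3\pi/2]$ on all top rows and bottom columns. On all bottom rows and top columns it then lies in a single one of the intervals $[-\pi/2,\pi/2]$ and $[3\pi/2,5\pi/2]$. Replacing $\sigma$ by $-\sigma$ and $\theta$ by $2\pi-\theta$ if necessary, we assume it is the first.

Fix $p_1\in L\cap B$ and $q_1\in L'\cap B'$. For $p\in L\cap B$, the function
$$\theta(p,\cdot)-\theta(p_1,\cdot)-\operatorname{Arg}\frac{\Psi(p,\cdot)}{\Psi(p_1,\cdot)}$$
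is a constant multiple of $2\pi$ on $L'$. Evaluation on a top column shows that it is zero. Thus $|\theta(p,q_1)-\theta(p_1,q_1)|<\pi/4$. Similarly, $|\theta(p_1,q)-\theta(p_1,q_1)|<\pi/4$ for $q\in L'\cap B'$.

Extend $\theta(\cdot,q_1)$ and $\theta(p_1,\cdot)$ to continuous arguments $\alpha$ and $\beta$ on open sets $N\supset L$ and $N'\supset L'$. Call a point *high* if $t>b-\varepsilon$ and *low* if $t<a+\varepsilon$. By choosing $\varepsilon>0$ small and then shrinking $N,N'$, we arrange the following.

- On $N$, we have $\alpha>\pi/4$ at high points and $\alpha<3\pi/4$ at low points.
- On $N'$, we have $\beta<3\pi/4$ at high points and $\beta>\pi/4$ at low points.
- The values of $\alpha$ on $N\cap B$ and of $\beta$ on $N'\cap B'$ differ from $\theta(p_1,q_1)$ by less than $\pi/4$.
- By (M), a couple contained in $(N,N')$ is regular unless each of its members has both high and low points.

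Fix an irregular couple with $K\subset N$ and $K'\subset N'$. From now on, write $B,B'$ for the nonempty sets $B\cap K$ and $B'\cap K'$. For $p\in K$, $q\in K'$, $\bar p\in B$ and $\bar q\in B'$, define
$$\omega(p,\bar q)=\alpha(p)+\operatorname{Arg}\frac{\Psi(p,\bar q)}{\Psi(p,q_1)},\qquad\omega(\bar p,q)=\beta(q)+\operatorname{Arg}\frac{\Psi(\bar p,q)}{\Psi(p_1,q)}.$$
These are separately continuous arguments of $\Psi$ on $K\times B'$ and $B\times K'$. They agree on $B\times B'$, where both are within $\pi/2$ of $\theta(p_1,q_1)$. Moreover,
$$\begin{aligned}\omega(p,\bar q)>0,\quad\omega(\bar p,q)<\pi&\qquad\text{for high }p,q,\\ \omega(p,\bar q)<\pi,\quad\omega(\bar p,q)>0&\qquad\text{for low }p,q.\end{aligned}\tag{4}$$

*Step 5. Extension to products of pieces.*

Let $P$ be a piece of $K\setminus B$ and $Q$ a piece of $K'\setminus B'$. For continua $S\subset P$ and $S'\subset Q$, the couples $(S,K')$ and $(K,S')$ are regular by (3). By (R2), its symmetric form, and (R1), $\Psi$ has a separately continuous argument on $S\times S'$. This argument is unique up to a constant. Normalizing at one point gives an argument $\vartheta$ on $P\times Q$ that is separately continuous on every such product. In particular, the range of each row and each column of $\vartheta$ is an interval.

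Let $\bar p\in\overline P\cap B$ and $\bar q\in\overline Q\cap B'$. By (R2), for $p,p'\in P$,
$$\vartheta(p,q)-\vartheta(p',q)\longrightarrow\omega(p,\bar q)-\omega(p',\bar q)\qquad\text{as }q\to\bar q\text{ in }Q.$$
So the cluster values of $\vartheta(p,q)-\omega(p,\bar q)$, as $q\to\bar q$ in $Q$, do not depend on $p$. Let $k$ be one of them. Likewise, let $l$ be a cluster value of $\vartheta(p,q)-\omega(\bar p,q)$ as $p\to\bar p$ in $P$; these do not depend on $q$. Both $k$ and $l$ belong to $2\pi\mathbb Z\cup\{\pm\infty\}$. We claim that they are equal and finite.

Suppose first that $P$ or $Q$ lacks high points or lacks low points. The same is then true of its closure, so $(\overline P,\overline Q)$ is regular. By (R1), $\vartheta$ extends to a separately continuous argument on $\overline P\times\overline Q$. Its difference from $\omega$ is the constant $k$ on the column $\bar q$, and the constant $l$ on the row $\bar p$. This row and column cross, which proves the claim.

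Now suppose that $P$ and $Q$ both have high and low points. There are three cases to exclude.

(a) Let $k>l$. Adding a multiple of $2\pi$ to $\vartheta$, we may assume $k\ge2\pi$ and $l\le0$. By (4), for high $p\in P$ and $q\in Q$,
$$\sup_Q\vartheta(p,\cdot)>2\pi,\qquad\inf_P\vartheta(\cdot,q)<\pi.$$
If $\vartheta(p,q)\le2\pi$, we can replace $q$ by a point $q'$ with $\vartheta(p,q')=2\pi$. Then $\sigma(p,q')=0$ and $t(q')>t(p)$, so $q'$ is high. If $\vartheta(p,q)\ge\pi$, we can replace $p$ by a point $p'$ with $\vartheta(p',q)=\pi$. Then $\sigma(q,p')=0$ and $t(p')>t(q)$, so $p'$ is high. One of these moves is available at the start, and each makes the other available. Alternating them contradicts Condition 2.

(b) Let $k<l$. We may assume $k\le0$ and $l\ge2\pi$. For low $p,q$, (4) gives $\inf_Q\vartheta(p,\cdot)<\pi$ and $\sup_P\vartheta(\cdot,q)>2\pi$. Alternately move $q$ to make $\vartheta=\pi$ and move $p$ to make $\vartheta=2\pi$. Now $t$ strictly decreases along the successive new points, so they stay low. This again contradicts Condition 2.

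(c) Let $k=l=\pm\infty$. Every row and column of $\vartheta$ is then unbounded, so it takes values in both $2\pi\mathbb Z$ and $\pi+2\pi\mathbb Z$. Thus, for each point of $P$ or $Q$, the other set has a point with larger $t$ at which $\sigma$ vanishes. Condition 2 fails once more.

The claim follows. Since $\bar p,\bar q,k,l$ were arbitrary, all these cluster values equal one multiple of $2\pi$. Subtract it from $\vartheta$ and call the result $\omega$ on $P\times Q$.

Doing this for all pieces defines an argument $\omega$ on $K\times K'$. For all $p\in K$ and $q\in K'$,
$$\lim_{Q\ni q'\to\bar q}\omega(p,q')=\omega(p,\bar q),\qquad\lim_{P\ni p'\to\bar p}\omega(p',q)=\omega(\bar p,q).\tag{5}$$

*Step 6. The argument $\omega$ is separately continuous.*

Its rows indexed by $B$ are continuous. Let $p$ lie in a piece $P$. The function $\omega(p,\cdot)$ satisfies Conditions 1 and 2 of Lemma 2.5 for $B'\subset K'$. For Condition 3, it suffices to prove continuity on each cell $D\subset K'$.

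Fix $q_0\in D$ and $\bar p\in\overline P\cap B$. For $q\in D$, put
$$\delta(p',q)=\omega(p',q)-\omega(p',q_0)-\operatorname{Arg}\frac{\Psi(p',q)}{\Psi(p',q_0)}\in2\pi\mathbb Z.$$
As a function of $p'$, this is continuous on each continuum in $P$, and hence constant on $P$. By (5), $\delta(p,q)=\delta(\bar p,q)$, which is continuous in $q\in D$. Therefore $\omega(p,\cdot)$ is continuous on $D$.

Lemma 2.5 shows that every row of $\omega$ is continuous, and columns are treated in the same way. Thus $(K,K')$ is regular, a contradiction.

*Step 7. Conclusion.*

We have proved that $(Z,Z)$ is regular. The row and column of a point maximizing $t$ take values in closed half-planes. By (R1), $\Psi$ has a separately continuous argument $\theta$ on $Z\times Z$. The function $\theta(p,q)+\theta(q,p)$ takes values in $\pi+2\pi\mathbb Z$, so it is constant. Hence $\theta(p,p)$ is constant. Since $\Psi(p,p)=i\sigma(p,p)$, the lemma follows. ∎

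We can now prove the existence theorems.

**THEOREM 3.1.** Let $E$ be reflexive, $X\subset E$ be nonempty, bounded, closed and convex, and $T$ be admissible. Let $f,g\in F^*$ and $\mu>0$, and let $s_0\le s_1$ be bounded norm-continuous real functions on $X$. Suppose that

1. $f+sg\in C(x)^*\setminus\{0\}$ whenever $s_0(x)\le s\le s_1(x)$;
2. on each pair $(x,u;y,v)$, at least one of $f+s_0(x)g$ and $f+s_1(x)g$ is $\mu$-monotone.

Then there are $\hat x\in X$, $\hat u\in T(\hat x)$ and $\hat s\in[s_0(\hat x),s_1(\hat x)]$ such that (2) holds with $h=f+\hat sg$. In particular, the (GVVIP) has a strong solution.

**PROOF.** Put $A(x)=\{(f\circ u,g\circ u):u\in T(x)\}$. By uniform boundedness, all values of $A$ lie in the product $W$ of two closed balls of $E^*$ about zero, of some radius $c$. Give $W$ the weak topology. Then $A$ has convex values, and its graph is closed when $X$ has the norm topology.

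*Step 1. Galerkin continua.* Let $Y$ be the convex hull of a nonempty finite subset of $X$. For $z=(\tau,x,\xi,\zeta)\in\Sigma=[0,1]\times Y\times W$, put
$$s=(1-\tau)s_0(x)+\tau s_1(x),$$
and let $M(z)$ be the set of minimizers of $\xi+s\zeta$ on $Y$. The pairing is jointly continuous here, so
$$\Gamma_Y=\{z\in\Sigma:x\in M(z),\ (\xi,\zeta)\in A(x)\}$$
is compact.

Some continuum in $\Gamma_Y$ meets both $\{\tau=0\}$ and $\{\tau=1\}$. Otherwise, $\Gamma_Y$ splits into disjoint compact sets $\Gamma^0,\Gamma^1$, with $\tau\ne1$ on $\Gamma^0$ and $\tau\ne0$ on $\Gamma^1$. Choose a continuous $\phi:\Sigma\to[0,1]$ equal to $1$ on $\Gamma^0$ and $0$ on $\Gamma^1$. By Lemma 2.3, the mapping $z\mapsto\{\phi(z)\}\times M(z)\times A(x)$ has a fixed point. It belongs to $\Gamma_Y$ and satisfies $\tau=\phi(z)$, which is impossible.

*Step 2. A limit continuum.* Identify each Galerkin point with
$$(\tau,s,x,\xi,\zeta,\langle\xi,x\rangle,\langle\zeta,x\rangle).$$
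With the weak topologies on $X$ and $W$, the continua of Step 1 now lie in one compact space. Direct the sets $Y$ by inclusion and let $Z$ be a Vietoris cluster point of these continua. It is a continuum meeting $\{\tau=0\}$ and $\{\tau=1\}$.

Write $p=(\tau_p,s_p,x_p,\xi_p,\zeta_p,a_p,b_p)$ for $p\in Z$. For each $p$, fix an ultranet of Galerkin points converging to $p$, whose sets $Y$ eventually contain each point of $X$. Passing to the limit gives
$$a_p+s_pb_p\le\langle\xi_p+s_p\zeta_p,y\rangle,\qquad\forall y\in X.\tag{6}$$
Let $\nu$ and $\kappa$ index the nets of $p$ and $q$, and put
$$w(p)=\lim_\nu\|x_\nu-x_p\|,\qquad\rho(p,q)=\lim_\nu\lim_\kappa\|x_\nu-x_\kappa\|.$$
Weak lower semicontinuity gives $\|x_p-x_q\|\le\lim_\nu\|x_\nu-x_q\|\le\rho(p,q)$. Hence
$$\|x_p-x_q\|\le\rho(p,q),\qquad w(p)\le2\rho(p,q).\tag{7}$$

It suffices to find $p_n\in Z$ such that
$$w(p_n)\to0\quad\text{and}\quad x_{p_n}\text{ converges in norm.}\tag{8}$$
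Indeed, let $\hat x$ be the norm limit and $p$ a cluster point of $(p_n)$. Every neighborhood of $p$ contains Galerkin points with $\|x-\hat x\|$ arbitrarily small. Therefore
$$(\xi_p,\zeta_p)\in A(\hat x),\quad a_p=\langle\xi_p,\hat x\rangle,\quad b_p=\langle\zeta_p,\hat x\rangle,\quad s_0(\hat x)\le s_p\le s_1(\hat x),$$
and (6) is the required inequality.

Assume that no sequence satisfies (8). Constant sequences show that $w>0$ on $Z$. By (7), $\rho>0$ on $Z\times Z$.

*Step 3. Application of Lemma 3.1.* Define
$$\sigma_0(p,q)=a_p+a_q-\langle\xi_p,x_q\rangle-\langle\xi_q,x_p\rangle,$$
$$\sigma(p,q)=b_p+b_q-\langle\zeta_p,x_q\rangle-\langle\zeta_q,x_p\rangle.$$
These are the iterated limits of $\langle\xi_\nu-\xi_\kappa,x_\nu-x_\kappa\rangle$ and $\langle\zeta_\nu-\zeta_\kappa,x_\nu-x_\kappa\rangle$. The function $\sigma$ is symmetric and separately continuous.

Adding (6) for $(p,x_q)$ and for $(q,x_p)$, we get
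$$\sigma_0+s_p\sigma\le(s_p-s_q)\big(b_q-\langle\zeta_q,x_p\rangle\big)\le c|s_p-s_q|\,\rho(p,q).$$
The last step uses $b_q-\langle\zeta_q,x_p\rangle=\lim_\nu\lim_\kappa\langle\zeta_\kappa,x_\kappa-x_\nu\rangle$.

Condition 2 of the theorem gives $\mu\rho(p,q)^2\le\sigma_0+r\sigma$, where $r$ is one of $\lim_\nu s_0(x_\nu)$ and $\lim_\nu s_1(x_\nu)$. Consequently,
$$\mu\rho(p,q)^2\le(r-s_p)\sigma(p,q)+c|s_p-s_q|\,\rho(p,q).\tag{9}$$
In particular,
$$\sigma(p,q)=0\ \Longrightarrow\ 0<\rho(p,q)\le\frac c\mu|s_p-s_q|.\tag{10}$$

Put $t(p)=s_p$. By (10), Condition 1 of Lemma 3.1 holds. Suppose that $t(p_n)$ is monotone and $\sigma(p_n,p_{n+1})=0$ for all $n$. Since $t$ is bounded, (10) gives $\sum_n\rho(p_n,p_{n+1})<\infty$. Then (7) gives (8), which we have excluded. So Condition 2 of Lemma 3.1 holds too, and $\sigma(p,p)$ has constant sign.

Finally, take $q=p$ in (9). If $\tau_p=0$, then $r\ge s_p$, so $\sigma(p,p)>0$. If $\tau_p=1$, then $r\le s_p$, so $\sigma(p,p)<0$. This contradiction proves the theorem. ∎

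**REMARK 3.1.** Step 1 is a form of Browder's continuation theorem [13], proved by the device used in [14]. The limit points in Step 2 resemble the types of Krivine and Maurey [15]. Summation along a monotone chain is the argument of Bishop–Phelps and Brøndsted [16].

**COROLLARY 3.1.** Let $E,X,T$ be as in Theorem 3.1, let $\mu>0$, and let $f_0,f_1$ be nonzero elements of $\bigcap_xC(x)^*$. If $f_0$ or $f_1$ is $\mu$-monotone on each pair, then the (GVVIP) has a strong solution.

**PROOF.** Take $f=f_0$, $g=f_1-f_0$, $s_0=0$ and $s_1=1$. Convex combinations of $f_0,f_1$ are nonzero, since they are positive on $\operatorname{int}C(x)$. ∎

**REMARK 3.2.** The set $\bigcap_xC(x)^*$ is the dual of the cone $C_+$ in [5], where one of its elements must serve for all pairs. Corollary 3.1 removes that requirement. It does not contain the theorems of [5], which allow moving constraints, a kernel $\eta$ and more general spaces, and do not assume strong monotonicity.

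**THEOREM 3.2.** Let $E,X,T$ be as in Theorem 3.1 and $F=\mathbb R^m$ with $m\ge2$. Let $C(x)=C$ be constant, $e\in\operatorname{int}C$, $\Lambda=\{h\in C^*:h(e)=1\}$ and $\mu>0$. Suppose that, for any $m-1$ pairs, some $h\in\Lambda$ is $\mu$-monotone on all of them. Then the (GVVIP) has a strong solution.

**PROOF.** We use the projection argument of Horn [17] and Klee [18]. For each pair, the functionals in $\Lambda$ that are $\mu$-monotone on it form a compact convex set. Choose $g\ne0$ with $g(e)=0$, and project the hyperplane $\{h:h(e)=1\}$ along $g$ onto an affine space of dimension $m-2$.

Any $m-1$ of the projected sets meet, so all of them meet by Helly's theorem. Thus one line meets all the original sets. Let $f_0,f_1$ be the endpoints of its intersection with $\Lambda$. The inequality in Definition 2.2 is affine in $h$, so $f_0$ or $f_1$ is $\mu$-monotone on each pair. Apply Corollary 3.1. ∎

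**REMARK 3.3.** With $m$ pairs in place of $m-1$, Helly's theorem gives a single strongly monotone scalarization. So $m-1$ is the first number for which the hypothesis is not a scalar one; see Example 3.1.

**THEOREM 3.3.** Let $E,X,T$ be as in Theorem 3.1 and $F=\mathbb R^2$. Suppose that all the cones $C(x)$ contain a fixed ball about a point $e$, and that $\Lambda(x)=\{h\in C(x)^*:h(e)=1\}$ is continuous from the norm topology to the Hausdorff metric. If, for some $\mu>0$, every pair satisfies
$$\langle v-u,y-x\rangle-\mu\|y-x\|^2e\notin-\operatorname{int}C(x),$$
then the (GVVIP) has a strong solution.

**PROOF.** Write the line $\{h:h(e)=1\}$ as $f+\mathbb Rg$. Then $\Lambda(x)=\{f+sg:s_0(x)\le s\le s_1(x)\}$, with $s_0,s_1$ bounded and continuous. By separation, $d\notin-\operatorname{int}C(x)$ if and only if $\max_{h\in\Lambda(x)}h(d)\ge0$. Hence Theorem 3.1 applies. ∎

**COROLLARY 3.2.** Let $X$ be a nonempty bounded closed convex subset of a Hilbert space, let $S_0,S_1:X\to X$ be continuous, and let $0\le k<1$. If
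$$\min_{j=0,1}\|S_jx-S_jy\|\le k\|x-y\|,\qquad\forall x,y\in X,$$
then $(1-s)S_0+sS_1$ has a fixed point for some $s\in[0,1]$.

**PROOF.** Apply Corollary 3.1 to Special Case (II), with $\mu=1-k$. ∎

We finish with three examples. In the first two, $X$ is the closed unit ball of $H_1\oplus H_2$, where $H_1=\ell^2$ has basis $(e_n)$ and $H_2=\mathbb R\oplus\ell^2$. We write $x''$ for the $H_2$-component of $x$.

Let $R_0$ be a continuous map of $\ell^2$ into its unit ball without fixed points [19]. On the unit ball of $H_2$, put
$$R(r,z)=(1,\,rR_0(z/r^2))\ \text{ if }r>0,\qquad R(r,z)=(1,0)\ \text{ if }r\le0.$$
Then $R$ is continuous, $\|R\|\le2$, and
$$x''\ne\delta R(x''),\qquad\forall\delta>0.\tag{11}$$
Indeed, equality would give $r=\delta$ and make $z/r^2$ a fixed point of $R_0$.

**EXAMPLE 3.1.** *For every $m\ge2$, Theorem 3.2 applies to mappings with no monotone scalarization.*

For $1\le i\le m$, let $X_i$ be the closed ball of radius $1/8$ about $a_i=e_i/2$. Put
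$$\varepsilon_i(x)=\tfrac14\max\{0,\tfrac18-\|x-a_i\|\},\qquad S_i(x)=a_i+\varepsilon_i(x)R(x''),\qquad T_i=I-S_i.$$
If two of the $S_i$ are nonconstant on $\{x,y\}$, then $x,y$ lie in different balls $X_i$. In that case $\|x-y\|>1/4$, while $\|S_ix-S_iy\|\le1/8$ for all $i$. Hence every pair is contracted by the factor $1/2$ by all but at most one $S_i$. Theorem 3.2 applies with $C=\mathbb R^m_+$, $e=(1,\dots,1)$ and $\mu=1/2$.

Consider a convex combination $\sum_j\lambda_jT_j$ with $\lambda_i>0$. On $X_i$ it differs by a constant from $I-S$, where $S(x)=a_i+\lambda_i\varepsilon_i(x)R(x'')$. The map $S$ sends $X_i$ into itself and has no fixed point, by (11). So $I-S$ is not monotone on $X_i$, since otherwise its variational inequality would be solvable [20].

**EXAMPLE 3.2.** *Let $0\le\psi(r)\le r^2/2$ on $[0,2]$, with $\psi(r)/r^2\to0$ as $r\to0$. There are bounded continuous $T_0,T_1$ such that*
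$$\max_{j=0,1}\langle T_jx-T_jy,x-y\rangle\ge\psi(\|x-y\|),\qquad\forall x,y\in X,\tag{12}$$
*and the problem in Special Case (I) has no solution.*

Let $\gamma:[0,1)\to H_1$ be a smooth curve of unit vectors. Let it equal $e_1$ on $[0,1/2]$ and then pass through $e_2,e_3,\dots$ along quarter circles. Put
$$c(r)=\exp\Big(-2\int_0^r\|\gamma'\|^2\Big),\qquad c(1)=0.$$
The curve has infinite length, so $c$ is continuous. The set $\Gamma=\{r\gamma(r):0\le r<1\}$ is closed. With $d(x)=\operatorname{dist}(x,\Gamma)$, define
$$T_1(x)=c(\|x\|)\big(x-2\gamma(\|x\|)\big)+d(x)^2x,$$
where the first term is zero if $\|x\|=1$.

The first term is $C^1$ in the open ball. At $x=r\gamma(r)$, with $a=\langle\gamma(r),h\rangle$, the quadratic form of its derivative is
$$c\,\big(\|h\|^2+2(2-r)\|\gamma'\|^2a^2-2a\langle\gamma',h\rangle\big)\ge\tfrac c2\|h\|^2.$$
The second term has arbitrarily small Lipschitz constant near $x$. Hence $T_1$ is strongly monotone near each point of $\Gamma$.

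Let $\varrho(x)$ be the supremum of the radii $r\in[0,1]$ such that $\langle T_1y-T_1z,y-z\rangle\ge\psi(\|y-z\|)$ for all $y,z\in X$ at distance less than $r$ from $x$. This function is 1-Lipschitz and positive on $\Gamma$. Put
$$T_0(x)=x-\tfrac18\varrho(x)R(x'').$$
If $\|x-y\|<\max\{\varrho(x),\varrho(y)\}$, then (12) holds through $T_1$. Otherwise,
$$\|(I-T_0)x-(I-T_0)y\|\le\tfrac14(\varrho(x)+\varrho(y))\le\tfrac12\|x-y\|,$$
and (12) holds through $T_0$.

A solution would satisfy $(1-s)T_0x+sT_1x+\nu x=0$, with $s\in[0,1]$, $\nu\ge0$, and $\nu=0$ if $\|x\|<1$. Thus
$$\kappa x=2sc\,\gamma(\|x\|)+\tfrac18(1-s)\varrho(x)R(x''),\qquad\kappa=1-s+s(c+d^2)+\nu>0.$$
By (11), $(1-s)\varrho(x)=0$. The remaining equation forces $\|x\|<1$ and $x\in\Gamma$. Then $\varrho(x)>0$, so $s=1$ and $\kappa=c$. This gives $\|x\|=2$, a contradiction.

**EXAMPLE 3.3.** *Let $n\ge1$ and $m=(n+1)(n+2)/2$. Theorem 3.2 becomes false if $m-1$ is replaced by $n$.*

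We adapt Klee's construction of fixed point free maps along a ray [21]. Let $X$ be the product of $n+1$ closed unit balls of $\ell^2$, with points $x=(x_0,\dots,x_n)$ and the Hilbert norm. Put $\delta=1/(n+1)$.

Choose continuous curves $\gamma_0,\dots,\gamma_n:[1,\infty)\to\ell^2$ that run along the segment from $e_k$ to $e_{k+1}$ during each interval $[k,k+1]$. Let them move during disjoint closed subintervals of $(k,k+1)$. Then at most one is nonconstant near any given time.

Let $\chi\ge0$ be continuous, zero near $0$, and equal to $1$ on $[\delta/2,\infty)$. The sum $\tau(z)=2+\sum_kk\chi(z_k)$ is locally finite on $\ell^2$, so $\tau$ is continuous. Moreover,
$$z\notin\lambda\operatorname{co}\{\gamma_i(\tau(z)):0\le i\le n\},\qquad\forall\lambda\ge\delta.\tag{13}$$
Otherwise, with $k=\lfloor\tau(z)\rfloor$, one of $z_k,z_{k+1}$ would be at least $\delta/2$, giving $\tau(z)\ge k+2$.

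We define groups of maps for $j=n,\dots,0$, starting with $\varrho_{n+1}=1$. Given a positive 1-Lipschitz function $\varrho_{j+1}\le1$, put $\varepsilon_j=\varrho_{j+1}/4$. Group $j$ consists of the maps
$$S_{j,i}(x)=\varepsilon_j(x)\,\gamma_i\big(\tau(x_j/\varepsilon_j(x))\big),\qquad0\le i\le j,$$
with values in the $j$th factor. Near each point, all but at most one of them are $1/2$-Lipschitz. Let $\varrho_j(x)$ be the supremum of the radii $r\le\varrho_{j+1}(x)$ for which this holds on the open ball of radius $r$ about $x$ in $X$. Then $\varrho_j$ is again positive and 1-Lipschitz.

There are $m$ maps in all. In any convex combination, some group has total weight at least $\delta$. By (13), the combination has no fixed point. So the problem in Special Case (II) has no solution.

Define the *level* of two points $x,y$ as the largest $j\le n$ with $\max\{\varrho_j(x),\varrho_j(y)\}\le\|x-y\|$, or as $0$ if there is none. In each group above the level, at most one map fails to contract $x,y$ by the factor $1/2$. In each group $j$ below the level none fails, because $\varepsilon_j(x)+\varepsilon_j(y)\le\|x-y\|/2$.

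Given $n$ pairs, let $j$ be the least index such that at most $j$ of them have level at most $j$. By minimality, none has level $j$. Hence at most $j$ of the $j+1$ maps in group $j$ fail on some pair. A remaining map $S$ gives one criterion $I-S$ that is $1/2$-monotone on all $n$ pairs.

**REMARK 3.4.** The case $n=1$ shows that Theorem 3.2 is sharp for $m=3$, and that Corollary 3.1 does not extend to three functionals. In general, the least sufficient number of pairs lies between $\sqrt{2m}-O(1)$ and $m-1$. We do not know its exact value for $m\ge4$.
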